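# Unlearning Preferential Attachment: Sharp Depth Laws for Fair GCN Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Convolutional Networks (GCNs) recommend friends, papers and collaborators, and they tend to score a link in proportion to the geometric mean of its endpoints' degrees. Existing explanations of this preferential attachment bias linearize the network or restrict its weights, so they cannot say whether training can remove it. In this paper, we answer that question on degree-corrected block models with large constant degrees. Our lower bounds hold for every local network that ends in a symmetric normalized convolution, whatever its weights, width and earlier layers. Plain ReLU GCNs match them. First, removing the bias forces noise into the representations, and we determine the least possible variance exactly. When groups have equal mean degrees, it is the squared departure from preferential attachment divided by $\lfloor L/2\rfloor$, where $L$ is the depth. Second, every sufficiently accurate network of a given depth ranks high-degree nodes unfairly. The least depth at which fair rankings and error $\varepsilon$ can coexist is $2\log^*(1/\varepsilon)\pm O(1)$, where $\log^*$ is the iterated logarithm.

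## 1. Introduction

Link prediction (LP) systems influence who meets whom. Subramonian, Sagun and Sun (2024) found that GCNs (Kipf & Welling, 2017) have a within-group preferential attachment (PA) bias: inside a social group, a node's representation scales with the square root of its degree. They showed that this disadvantages low-degree subgroups, and proposed a fairness regularizer as a remedy.

How much can such a remedy achieve? Suppose that in every academic field, half of the researchers have four times as many collaborators as the other half. Under PA, the first half receives twice the LP scores. If the graph filter forces this, then no training procedure makes the GCN both useful and fair. If it is an accident of the learned weights, then fairness may cost nothing. An analysis that linearizes the GCN, or fixes its weights while degrees grow, cannot distinguish the two possibilities.

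We show that neither holds. A GCN can escape PA through an *echo*. A node sends a signal that averages to zero over the population, and two layers later its neighbors return it. The returned signal need not scale with degree, but it arrives mixed with the signals of all second neighbors. Further layers reduce this noise and never eliminate it. In the example, equalizing the mean representations of the two halves costs a relative noise of $\sqrt{0.1/\lfloor L/2\rfloor}$, which is 32% for two layers.

We make three contributions:

1. We prove a PA law with no assumption on the weights. It gives the exact noise needed for any departure from square-root scaling, on homophilic and heterophilic networks (§4.1).
2. We derive the exact trade-off between noise and the within-group fairness metric of Subramonian et al. (§4.2).
3. We prove that fair rankings with error $\varepsilon$ require depth $2\log^*(1/\varepsilon)\pm O(1)$, and that this depth suffices (§4.3). The lower bounds constrain every training-time intervention (§5).

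## 2. Related Work

**Degree Bias in GNNs.** The closest work is Subramonian et al. (2024), whose PA law assumes independently activated paths and nearly disconnected, rapidly mixing groups. Oono and Suzuki (2020) obtain square-root scaling in deep GCNs whose weights are small enough. Dehmamy et al. (2019) show that the propagation rule limits which graph moments a GCN can learn. We optimize over all weights. At the optimum, depth reduces the bias.

**GNNs on Random Graphs.** With fixed weights and growing degrees, GNNs converge to continuous limits (Keriven et al., 2020), whose expressive power was characterized by Keriven and Vaiter (2023). Echoes vanish in those limits. Chen et al. (2024) analyze the bias and variance of linear convolutions in regression. Baranwal (2026) studies the statistical value of depth for node classification on sparse graphs. Our obstruction is not statistical: it persists when the features reveal every latent variable.

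**Fair Link Prediction.** Li et al. (2021) and Kariotakis and Konar (2026) bound parity gaps from above. Current et al. (2022) and Mattos et al. (2025) study the fairness of recommendation lists. Our ranking metric is a per-user version of strong demographic parity (Jiang et al., 2019). The survey of Chen et al. (2023) lists the theoretical limits of fairness and accuracy in GNNs as an open problem. We know of no earlier matching bounds for within-group fairness.

**Local Algorithms.** The echo is the Onsager term of approximate message passing (Bayati & Montanari, 2011; Bolthausen, 2014), and our nonlinear construction uses the cavity argument from that literature. Lemma 4.1(b) is an analogue of known spectral bounds for factors of i.i.d. processes (Backhausz & Virág, 2017). The ranking lower bound draws on Pólya's (1923) characterization of the Gaussian by its square-root scaling. Its iteration is loosely analogous to Linial's (1992) lower bound for coloring.

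## 3. Preliminaries

**Networks.** There are $B$ social groups and finitely many node *types*. A type $\alpha$ is a pair consisting of a group $b(\alpha)$ and a positive integer $\theta_\alpha$. A fraction $\pi_\alpha>0$ of the $n$ nodes has type $\alpha$, and these nodes have degree $d\theta_\alpha$. Write $\pi_b$ for the share of group $b$ and $\bar\theta_b$ for its mean value of $\theta$.

A fraction $\mathsf M_{ab}$ of the half-edges of group $a$ leads to group $b$. We assume that $\mathsf M$ is stochastic and invertible, and that $\pi_a\bar\theta_a\mathsf M_{ab}$ is symmetric. Subject to these counts, half-edges are matched uniformly. This is the microcanonical degree-corrected block model (Peixoto, 2017).

Features $x_i$ take finitely many values and are drawn independently from laws that depend on the type. A node's *mark* is its type together with its features. Put

$$M_{\alpha\beta}=\mathsf M_{b(\alpha)b(\beta)}\frac{\pi_\beta\theta_\beta}{\pi_{b(\beta)}\bar\theta_{b(\beta)}},\qquad K_{\alpha\beta}=\theta_\alpha M_{\alpha\beta}.$$

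The matrix $K$ is self-adjoint on $L^2(\pi)$, and its range consists of the functions $\alpha\mapsto\theta_\alpha c_{b(\alpha)}$.

Features are *one-hot* if they are the indicator vector of the type. They are *separating* if the vectors $\sqrt{\theta_\alpha}\sum_\beta M_{\alpha\beta}\mathbb E[x\mid\beta]/\sqrt{\theta_\beta}$ are distinct. One-hot features are separating.

**Encoders.** Let $\Gamma(i)$ consist of $i$ and its neighbors, and let $D_{ii}=d\theta_i+1$. A *depth-$L$ encoder* is any map

$$h_i=\sum_{j\in\Gamma(i)}\frac{f_j}{\sqrt{D_{ii}D_{jj}}},\tag{1}$$

where $f_j$ is an arbitrary vector-valued function of the isomorphism class of the marked ball of radius $L-1$ around $j$. The first $L-1$ layers may therefore use attention, skip connections and any activation. The LP score is $s_{ij}=h_i^\top h_j$.

A *plain GCN* has $L-1$ layers of symmetric normalized convolution with weights, biases and ReLU, followed by one linear convolution without bias. It has no skip connections. Every plain GCN that we construct has width bounded independently of $n$ and $d$, and weights of size $O(\sqrt d)$.

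**The local limit.** As $n\to\infty$ with $d$ fixed, the empirical law of marked balls converges in probability to that of a random tree (see Bordenave & Caputo, 2015). The root $o$ has type law $\pi$. A node of type $\alpha$ has degree $d\theta_\alpha$, and its children have independent types with law $M_{\alpha\cdot}$. We state our results on this tree. In §B we transfer them to finite graphs, simultaneously for all encoders, including those trained on the graph itself.

A *local function* $F$ of radius $r$ depends only on the marked ball of radius $r$, and $F(v)$ is its value at node $v$. Write

$$\|F\|^2=\mathbb E|F(o)|^2,\qquad \bar F_\alpha=\mathbb E[F(o)\mid\alpha_o=\alpha],\qquad \sigma(F)=\|F-\bar F\|.$$

We call $\sigma(F)$ the *noise* of $F$. Constants $c,C>0$ depend only on $(\pi,\theta,\mathsf M)$ and may change from line to line. Subscripts indicate further dependence.

## 4. Theoretical Analysis

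We first determine the cost of changing mean representations (§4.1) and mean scores (§4.2), and then turn to rankings (§4.3). All proofs are in §A.

Both lower bounds rest on a description of what one aggregation does to an arbitrary local function. Let $\mathcal AF=\sum_{j\in\Gamma(o)}F(j)$, and let $\mathcal B_k$ be the $\sigma$-field of the ball of radius $k$ around $o$. A variable has *level* $k$ if it is $\mathcal B_k$-measurable and, when $k\ge1$, has mean zero given $\mathcal B_{k-1}$. Different levels are orthogonal. Let $F=\sum_{k=0}^rF_k$ be the decomposition of $F$ into levels.

**Lemma 4.1.** *Let $F$ be a real local function of radius $r$, and put*
$$W_k=\sum_{j\sim o}\big(F_k(j)-\mathbb E[F_k(j)\mid\mathcal B_k]\big).$$

*(a) We have*
$$\mathcal AF=dK\bar F+\sum_{k=0}^rW_k+\sum_{k=1}^rO_k+\mathcal E,$$
*where $W_k$ has level $k+1$, $O_k$ has level $k-1$, both have norm at most $C\sqrt d\,\|F_k\|$, and $\|\mathcal E\|\le C\|F\|$.*

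*(b) $\|\mathcal AF-dK\bar F\|\le C\sqrt d\,\|F\|$.*

*(c) For $d\ge d_0(r)$, we have $\sqrt d\,\|F\|\le C_r\|\mathcal AF\|$.*

The term $dK\bar F$ produces PA, and the terms $O_k$ are echoes. An echo at level $k-1$ comes with noise at level $k+1$, which only another echo can cancel. The outermost noise always survives.

### 4.1. Symmetric Normalized Filter

Let $\mathsf H_{ab}=\mathsf M_{ab}/\bar\theta_b$. Define the *effective depth* $\Lambda^{(m)}\in\mathbb R^B$ by

$$\Lambda^{(0)}=0,\qquad \Lambda^{(m+1)}=\mathsf H\,\frac1{\mathsf H\,\dfrac1{1+\Lambda^{(m)}}},\tag{2}$$

with reciprocals taken entrywise. This is a shifted Sinkhorn (1964) iteration. For a vector-valued function $g$ of the type, define its weighted squared distance from PA by

$$\mathcal P_m(g)=\min_{c_1,\dots,c_B}\sum_\alpha\pi_\alpha\frac{|g_\alpha-\sqrt{\theta_\alpha}\,c_{b(\alpha)}|^2}{\Lambda^{(m)}_{b(\alpha)}}.$$

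**Theorem 4.2.** *Let $L\ge2$ and $m=\lfloor L/2\rfloor$.*

*(a) For every $d$, every depth-$L$ encoder satisfies*
$$\sigma(h)\ge\sqrt{\mathcal P_m(\bar h)}-C_Ld^{-1/2}\|h\|.$$

*(b) Suppose the features are one-hot. For every $g$, every $\delta>0$ and all large $d$, some plain GCN of depth $L$ satisfies*
$$\|\bar h-g\|\le\delta,\qquad \sigma(h)\le\sqrt{\mathcal P_m(g)}+\delta.$$
*With separating features, depth $L+1$ suffices.*

Thus the mean representations achievable with vanishing noise are exactly those that obey PA. The cost of any other choice depends on the group structure (§C):

- If all groups have the same mean degree, then $\Lambda^{(m)}_b=m$, whatever the homophily and the degree distribution.
- If every group has internal edges, then $cm\le\Lambda_b^{(m)}\le Cm$.
- If there are two groups and the network is bipartite, then $\Lambda_1^{(m)}=\sum_{k=1}^m(\pi_2/\pi_1)^k$. When the sides differ in size, the cost decays exponentially with depth on the smaller side and never vanishes on the larger side.

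### 4.2. Within-Group Fairness

Suppose group $b$ consists of two subgroups with $\theta_1<\theta_2$ and within-group shares $p_1,p_2$. Let $g_i$ be the mean score between node $i$ and a uniform member of $b$. The metric of Subramonian et al. is $\Delta^{(b)}=|\bar g_1-\bar g_2|$. Let $s=p_1\bar g_1+p_2\bar g_2$ be the mean score within $b$.

**Corollary 4.3.** *For $L\ge2$ and $m=\lfloor L/2\rfloor$, every depth-$L$ encoder satisfies*

$$\Delta^{(b)}\ge\frac{(\sqrt{\theta_2}-\sqrt{\theta_1})\,s-\sigma(g)\sqrt{\Lambda^{(m)}_b\bar\theta_b/(\pi_bp_1p_2)}}{p_1\sqrt{\theta_1}+p_2\sqrt{\theta_2}}-\frac{C_L\|g\|}{\sqrt d}.$$

*With one-hot features, plain GCNs come arbitrarily close to equality as $d\to\infty$, for every $s>0$ and every value of $\sigma(g)$ that makes the first term nonnegative.*

At zero noise, the first term is the estimate $\widehat\Delta^{(b)}$ of Subramonian et al., expressed through $s$. Their estimate is therefore one endpoint of the attainable frontier.

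### 4.3. Fair Rankings

Means and variances can be dominated by a few outlying nodes, whereas users see rankings. We now use criteria that involve no moments.

For types $\alpha,\beta$ in one group, draw a query $q$ uniformly from that group and a candidate $i$ independently. Define

$$\operatorname{gap}_{\alpha\beta}=\mathbb E_q\sup_t\big[\mathbb P(s_{qi}>t\mid q,\alpha_i=\beta)-\mathbb P(s_{qi}>t\mid q,\alpha_i=\alpha)\big].$$

This is the largest advantage that $\beta$ has over $\alpha$ at any cutoff of a user's list, averaged over users.

For accuracy, we ask only that the predictor recognize the groups. Let $\operatorname{miss}_b$ be the probability that $s_{qi}\le0$ for independent $q,i$ in group $b$. Let $\operatorname{err}$ be the maximum of these probabilities and of the probabilities that $s_{qi}>0$ for $q,i$ in two given different groups.

Put $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$, and $\log^*x=\min\{k:\operatorname{tow}(k)\ge x\}$.

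**Theorem 4.4.** *Suppose $B\ge2$ and $\mathsf M_{bb}>0$ for every $b$. There are $c_0>0$ and an integer $C_0$, depending only on $(\pi,\theta,\mathsf M)$, with the following properties.*

*(a) For every $L$ and all $d\ge d_0(L)$, every depth-$L$ encoder with*
$$\operatorname{miss}_b\le1/\operatorname{tow}(\lceil L/2\rceil+C_0)$$
*has $\operatorname{gap}_{\alpha\beta}\ge c_0$ for all types $\alpha,\beta$ in group $b$ with $\theta_\alpha<\theta_\beta$.*

*(b) Suppose the features are separating. For every $k\ge1$, $L\ge2k+C_0$, $\delta>0$ and all large $d$, some plain GCN of depth $L$ has $\operatorname{err}\le1/\operatorname{tow}(k)$ and all gaps at most $\delta$.*

*Consequently, if the features are separating and some group contains two types, the least depth that achieves $\operatorname{err}\le\varepsilon$ and all gaps at most $\delta$ for all large $d$ is*
$$2\log^*(1/\varepsilon)\pm O(1),$$
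*uniformly in $0<\delta<c_0$.*

At any fixed depth, enough accuracy forces a constant advantage for high-degree nodes. However, each additional pair of layers improves the attainable error by an exponential. This is much faster than the $1/L$ rate of Theorem 4.2, because a nonlinear network need only repair the nodes whose noise is large.

The proof of (a) splits a score into Gaussian noise, echoes, a drift and rare jumps. High accuracy forces the Gaussian noise to be small, two levels at a time, and the echoes are then small too. What remains behaves like a sum of independent contributions with a positive total. Such a sum grows faster than the square root of the number of its terms.

## 5. Limits of Fairness Regularizers

A regularizer selects weights. Our lower bounds hold for all weights at once, so they apply to every loss, optimizer and regularization strength.

The scale of our constructions is also necessary. Lemma 4.1(b) shows that $h$ in (1) lies within $C\|f\|/\sqrt d$ of a function $\sqrt\theta\,c_b$. A constant departure from PA therefore needs last-layer messages of order $\sqrt d$.

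The obstruction comes from ending with a convolution. With one-hot features, a single layer produces any function $\sqrt\theta\,c_b$ with vanishing noise, and dividing its output by $\sqrt\theta$ equalizes the means. This is the full-strength form of the degree rescaling suggested by Subramonian et al. Theorem 4.2 shows that no training-time strategy of fixed depth can match it.

## 6. Conclusion

GCNs can unlearn their PA bias, at a cost set by their depth. Equalizing means costs an exactly computable amount of noise, and equalizing rankings costs an error that is the reciprocal of a tower of height about $L/2$.

Our analysis assumes finitely many degree classes and is sharp when $n\to\infty$ and then $d\to\infty$. The constructions use hidden biases, and the lower bounds exclude an output bias. We prove that the optimal networks exist, but not that gradient descent finds them, and we report no experiments. Heavy-tailed degrees and the training dynamics of echoes are natural next questions.

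## Impact Statement

These results can help practitioners decide when to change an architecture instead of tuning a regularizer. Our fair networks equalize score distributions across subgroups. They may still give very different scores to individuals of the same type, which is a separate fairness concern.

---

# Supplementary Text

## A. Proofs

We use one symmetry of the tree repeatedly. Draw the root type with probability proportional to $\pi_\alpha\theta_\alpha$, and let $j$ be the root's first neighbor. Since $\pi_\alpha K_{\alpha\beta}$ is symmetric, the resulting law is invariant under exchanging $o$ and $j$. Hence $\mathcal A$ is self-adjoint on local functions. Changing the root law to $\pi$, or conditioning on the root type, multiplies expectations of nonnegative variables by at most $C$.

For a local function $F$ of radius $k\ge1$, define the effect of the root's $i$-th branch by

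$$\partial_iF=\mathbb E[F\mid\mathcal B_{k-1},\text{branch }i]-\mathbb E[F\mid\mathcal B_{k-1}].$$

Given $\mathcal B_{k-1}$, these effects are independent and centered. Within the radius-$k$ ball around a neighbor $j$, the field $\mathcal B_k$ reveals exactly the radius-$(k-1)$ ball and the branch containing $o$. Therefore

$$\mathbb E[F(j)\mid\mathcal B_k]=\big(\mathbb E[F\mid\mathcal B_{k-1}]\big)(j)+(\partial_oF)(j).\tag{3}$$

### A.1. Proof of Lemma 4.1

*Proof.* Put $e_k(j)=\mathbb E[F_k(j)\mid\mathcal B_k]$. Then $\sum_{j\sim o}e_0(j)=dK\bar F$.

For $k\ge1$, Bessel's inequality gives $\mathbb E\sum_i(\partial_iF_k)^2\le\|F_k\|^2$. By (3) and the symmetry above,

$$\mathbb E\sum_{j\sim o}e_k(j)^2\le C\|F_k\|^2.\tag{4}$$

Define $O_k=\mathbb E[\sum_je_k(j)\mid\mathcal B_{k-1}]$. Cauchy–Schwarz and (4) give $\|O_k\|\le C\sqrt d\,\|F_k\|$. For $k\ge2$, the radius-$(k-2)$ ball around $o$ lies in the radius-$(k-1)$ ball around $j$, given which $F_k(j)$ is centered. So $O_k$ has level $k-1$.

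The variables $e_k(j)$ are independent given $\mathcal B_{k-1}$. By (4), the level-$k$ variable $\sum_je_k(j)-O_k$ thus has norm at most $C\|F_k\|$. Let $\mathcal E$ be $F(o)$ plus the sum of these orthogonal variables. Then $\|\mathcal E\|\le C\|F\|$.

The summands of $W_k$ are independent and centered given $\mathcal B_k$, so

$$\|W_k\|^2=d\,\mathbb E[\theta F_k^2]-\mathbb E\sum_je_k(j)^2.\tag{5}$$

This proves (a). Part (b) follows because the $W_k$ are mutually orthogonal, as are the $O_k$.

For (c), put $x_k=\sqrt d\,\|F_k\|$. By (4) and (5), $x_k\le2\|W_k\|$ for $k\ge1$ and large $d$. Also $x_0^2\le\|W_0\|^2+\|dK\bar F\|^2$.

Level $k+1$ of $\mathcal AF-\mathcal E$ is $W_k+O_{k+2}$, and level $0$ is $dK\bar F+O_1$. Hence

$$x_k\le C\big(\|\mathcal AF-\mathcal E\|+x_{k+1}+x_{k+2}\big),$$

with $x_k=0$ for $k>r$. Downward induction gives $\sqrt d\,\|F\|\le C_r(\|\mathcal AF\|+\|F\|)$. For large $d$, the last term can be absorbed on the left. ∎

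### A.2. Lemma A.1 and Proof

Write $Q=d^{-1/2}\mathcal A$ and $\tilde\theta=\theta+1/d$. Equation (1) becomes $h=\tilde\theta^{-1/2}Q\big(f/\sqrt{d\tilde\theta}\big)$.

A *field* is a sequence, indexed by $d$, of vector-valued local functions with fixed radius and bounded fourth moments. Write $G\approx G'$ if $\|G-G'\|\to0$.

- A field is *computable at depth $0$* if it is $\approx$ a fixed function of the type.
- A field is *computable at depth $\ell\ge1$* if it is $\approx\varphi_\alpha(V)$. Here $\alpha$ is the root type, each $\varphi_\alpha$ is Lipschitz, and $V$ is a field with $V\approx QG'$ for some $G'$ computable at depth $\ell-1$.

These classes are closed under concatenation and under type-dependent Lipschitz maps. They increase with $\ell$: take $G'=0$ for the first inclusion, and then use induction.

**Lemma A.1.** *Let $G$ be computable at depth $L-1$, and let $QG\approx\sqrt\theta\,H$ for a field $H$. With one-hot features, for every $\delta>0$ there are plain GCNs of depth $L$, with bounded width and weights $O(\sqrt d)$, such that $\limsup_d\|h-H\|\le\delta$. With separating features, depth $L+1$ suffices.*

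*Proof.* We prove the following by induction on $\ell$. If $G$ is computable at depth $\ell$ and $\delta>0$, then bounded linear maps of the output of $\ell$ suitable hidden layers give:

- a vector $\hat e$ with entries in $[0,1]$ that equals the one-hot type except with probability exponentially small in $d$;
- a function $\hat G$ with $\limsup\|\hat G/\sqrt{\tilde\theta}-G\|\le\delta$.

For $\ell=0$ this is immediate.

*Transmission.* Suppose the claim holds for $G'$ with accuracy $\delta'$. Let $z$ be the type mean of $\hat G'/\sqrt{\tilde\theta}-G'$. Send the message

$$f=\sqrt d\,\Big(\hat G'-\sum_\alpha\hat e_\alpha\sqrt{\tilde\theta_\alpha}\,z_\alpha\Big).$$

Up to an exponentially small error, its convolution is $\tilde\theta^{-1/2}Q(\hat G'/\sqrt{\tilde\theta}-z)$. The argument of $Q$ differs from $G'$ by a function with zero type means. By Lemma 4.1(b), the convolution is within $C\delta'+o(1)$ of $\tilde\theta^{-1/2}QG'$.

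*Types.* In a separate channel, send $(\sqrt{\tilde\theta_\beta}\,\hat e_\beta)_\beta$. By Hoeffding's inequality and a union bound over the neighbors, the convolution lies within any fixed distance of $\zeta_\alpha=\sqrt{\theta_\alpha}M_{\alpha\cdot}$, except with exponentially small probability.

The vectors $\zeta_\alpha$ are distinct because $\mathsf M$ is invertible. Project onto a direction that separates them, and apply trapezoid functions, each made from four ReLUs. This gives the new $\hat e$.

*Nonlinearity.* Let $G\approx\varphi_\alpha(V)$ with $V\approx QG'$. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ (Hornik, 1991). Apply this with the activation $\operatorname{ReLU}(x)-\operatorname{ReLU}(x-1)$ to approximate $\sqrt\theta\,\varphi_\alpha(V)$ within $\delta/2$, as a function of $(\zeta_\alpha,V/\sqrt\theta)$.

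The fourth-moment bound places these input laws in a weakly compact set, on which the approximation error of a fixed network is continuous. So finitely many networks suffice for all $d$. Choosing $\delta'$ small relative to their Lipschitz constants completes the induction.

One more transmission gives the output layer. With separating features, an initial layer produces $\hat e$ by the same trapezoid argument, applied to the convolved features. ∎

### A.3. Proof of Theorem 4.2

*Proof.* It suffices to treat real-valued $h$ and $g$. Part (a) extends to vectors by Minkowski's inequality, and part (b) by concatenation.

**Path sums.** For type functions $c_0,\dots,c_k$ with $Kc_k=0$, put

$$U[c_0,\dots,c_k]=d^{-k/2}\sum_{o=v_0,v_1,\dots,v_k}\ \prod_{i=0}^kc_i(v_i),$$

where the sum is over non-backtracking paths. This variable has level $k$. It is a nested normalized sum of conditionally independent centered terms. Hence its fourth moment is bounded, and

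$$\overline{U^2}=c_0^2K\big(c_1^2K(\cdots Kc_k^2)\big)+O(1/d).\tag{6}$$

We claim that, in $L^2$,

$$QU[c_0,\dots,c_k]=U[1,c_0,\dots,c_k]+(Kc_0)\,U[c_1,\dots,c_k]+O(d^{-1/2}),\tag{7}$$

where the second term is absent for $k=0$.

The self-loop contributes $O(d^{-1/2})$. Paths from a neighbor $j$ that avoid $o$ give the first term exactly. The remaining paths are $(j,o,v_2,\dots,v_k)$, with $v_2\ne j$ if $k\ge2$.

Dropping that restriction adds $d^{-1}$ times the normalized path sum with coefficients $c_1,c_0c_2,c_3,\dots,c_k$. This addition is $O(d^{-1/2})$ for $k=2$ and $O(d^{-1})$ for $k>2$. The unrestricted sum is $\big(d^{-1}\sum_jc_0(j)\big)U[c_1,\dots,c_k]$, and its first factor is $Kc_0+O(d^{-1/2})$ in $L^4$. This proves (7).

**Coefficients.** Put $R_k=\theta\Lambda^{(k)}$. For a function $w$ of the group, $K(w/\theta)=\theta\,\mathsf Hw$. So if

$$p_i=\frac1{\theta+R_{m-i}},\qquad q_i=\frac1{Kp_i}\qquad(1\le i\le m),$$

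then (2) says that $Kq_i=R_{m-i+1}$.

Given $g$, choose a type function $u$ minimizing $\mathbb E[(\sqrt\theta g-Ku)^2/R_m]$. The minimum is $\mathcal P=\mathcal P_m(g)$. Put $y=(\sqrt\theta g-Ku)/R_m$. The first-order condition gives $Ky=0$, and hence

$$\mathbb E[y\sqrt\theta g]=\mathbb E[R_my^2]=\mathcal P.$$

Define $Y_0=y$ and, for $1\le i\le m$,

$$X_i=U[q_i,p_{i-1},q_{i-1},\dots,p_1,q_1,y],\qquad Y_i=U[p_i,q_i,\dots,p_1,q_1,y].$$

Up to errors of norm $C_m\sqrt{\mathcal P/d}$, equation (7) gives

$$QX_i=(\theta+R_{m-i})Y_i+R_{m-i+1}Y_{i-1},\qquad QY_i=\frac{X_{i+1}}{q_{i+1}}+\frac{X_i}{q_i}.\tag{8}$$

In the second identity, the last term is absent for $i=0$. For $i=m$, the first term is replaced by a path sum $V$ of level $2m+1$.

Let

$$X=\sum_{i=1}^m(-1)^{i-1}X_i,\qquad Z=\sqrt\theta\sum_{i=1}^m(-1)^{i-1}Y_i.$$

Both identities in (8) telescope. With errors of the same order,

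$$QX=R_my+\sqrt\theta Z,\qquad Q\big(y-Z/\sqrt\theta\big)=(-1)^mV.\tag{9}$$

To compute $\|Z\|$, let $v_0=y^2$ and $v_i=p_i^2K(q_i^2Kv_{i-1})$. By (6), $v_i$ is the limit of $\overline{Y_i^2}$. Using self-adjointness twice,

$$\mathbb E[(\theta+R_{m-i})v_i]=\mathbb E[p_iK(q_i^2Kv_{i-1})]=\mathbb E[q_iKv_{i-1}]=\mathbb E[R_{m-i+1}v_{i-1}].$$

Summing over $i$ gives $\sum_{i=1}^m\mathbb E[\theta v_i]=\mathcal P$. The $Y_i$ have different levels, so

$$\|Z\|^2=\mathcal P\,(1+O_m(1/d)),\qquad \bar Z=0.\tag{10}$$

**Lower bound.** Take $g=\bar h$, and write $\sqrt{\tilde\theta}\,h=QF$. The function $F$ has radius $L-1\le2m$, so $\mathbb E[VF]=0$. For large $d$, Lemma 4.1(c) gives $\|F\|\le C_L\|h\|$. By (9) and self-adjointness,

$$\big|\mathbb E[(y\sqrt\theta-Z)h]\big|\le C_L\sqrt{\mathcal P/d}\,\|h\|.$$

Now $\mathbb E[y\sqrt\theta h]=\mathcal P$, while $\mathbb E[Zh]=\mathbb E[Z(h-\bar h)]\le\|Z\|\sigma(h)$. Apply (10) and divide by $\sqrt{\mathcal P}$; the case $\mathcal P=0$ is trivial. This proves (a) for large $d$. Enlarging $C_L$ covers the remaining $d$.

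**Upper bound.** By (8) and induction, $X_i$ is computable at depth $2i-1$ and $Y_i$ at depth $2i$. So $G=X+u/\sqrt d$ is computable at depth $2m-1\le L-1$. Since $Q(u/\sqrt d)\approx Ku$, equation (9) gives

$$QG\approx\sqrt\theta\,(g+Z).\tag{11}$$

Lemma A.1 and (10) prove (b). ∎

### A.4. Proof of Corollary 4.3

*Proof.* The function $g$ is the inner product of $h$ with a fixed vector, so it is itself a depth-$L$ encoder. By Lagrange's identity, group $b$ contributes

$$\frac{\pi_bp_1p_2}{\bar\theta_b\Lambda_b^{(m)}}\big(\sqrt{\theta_2}\,\bar g_1-\sqrt{\theta_1}\,\bar g_2\big)^2$$

to $\mathcal P_m(\bar g)$. Moreover,

$$\sqrt{\theta_2}\,\bar g_1-\sqrt{\theta_1}\,\bar g_2=(\sqrt{\theta_2}-\sqrt{\theta_1})s-(p_1\sqrt{\theta_1}+p_2\sqrt{\theta_2})(\bar g_2-\bar g_1).$$

Theorem 4.2(a) now gives the inequality.

For sharpness at a given value $\Delta$, apply the construction of Theorem 4.2(b) to a scalar target. Let it equal $(s-p_2\Delta)/\sqrt s$ and $(s+p_1\Delta)/\sqrt s$ on the two subgroups, and zero elsewhere. ∎

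### A.5. Proof of Theorem 4.4(a)

*Proof.* Fix types $\alpha,\beta$ in group $b$ with $r=\theta_\beta/\theta_\alpha>1$. For a fixed query, the score of the root is $S/\sqrt{D_{oo}}$, where $S=\mathcal AF$ and $F$ is a real local function of radius $L-1$.

**Claim.** *There are constants $c_1,C_1$ with the following property. Put $\varepsilon=1/\operatorname{tow}(\lceil L/2\rceil+C_1)$. Suppose that along a sequence $d\to\infty$, the functions $F$ satisfy $\mathbb P(S\le0\mid\alpha)\le\varepsilon$ and $\mathbb P(S\le0\mid\beta)\le\varepsilon$. Then along a subsequence, the supremum in the definition of $\operatorname{gap}_{\alpha\beta}$ is at least $c_1$.*

Since the sequence is arbitrary, the conclusion then holds for every such $F$ once $d\ge d_0(L)$. If $C_0$ is large, Markov's inequality shows that at least half of the queries satisfy the hypothesis. The supremum is nonnegative for all other queries. So the claim implies (a) with $c_0=c_1/2$.

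**Step 1: choosing a scale.** Let $\mathbb E_*$ denote expectation with root type drawn from $M_{\alpha\cdot}=M_{\beta\cdot}$. This law charges every type in $b$, because $\mathsf M_{bb}>0$. Set $F=0$ on the types it does not charge, which leaves $S$ unchanged on $b$.

From now on, the root has type $\alpha$ or $\beta$. The tree seen from the root, or from any one neighbor, has bounded density with respect to $\mathbb P_*$. Define

$$\Psi(t)=d\,\mathbb E_*(1-e^{itF}).$$

As $S\neq0$ with probability at least $1/2$, a union bound gives $d\,\mathbb P_*(F\ne0)\ge c$. This quantity is the limit of the averages of $\Psi$ over $[-T,T]$. Multiplying $F$ by a positive number affects neither the hypothesis nor the conclusion. By continuity, we may therefore assume

$$\max_{|t|\le1}|\Psi(t)|=\gamma,$$

where $\gamma$ is a small constant fixed in Step 3.

Integrating the real part over $[0,1]$ gives $d\,\mathbb E_*\min(1,F^2)\le C\gamma$. The imaginary part gives $|d\,\mathbb E_*\sin F|\le\gamma$. Since $|1-e^{itx}+it\sin x|\le C(1+t^2)\min(1,x^2)$, we obtain

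$$|\Psi(t)|\le C\gamma(1+t^2).\tag{12}$$

Split $F=G+J$, where $G=F\mathbf 1\{|F|\le\eta\}$. After passing to a subsequence, we can let $\eta\to0$ so slowly that $\eta\ge d^{-1/10}$ and

$$\lim_{\delta\to0}\limsup_d\ d\,\mathbb E_*[J^2;|J|\le\delta]=0.\tag{13}$$

Indeed, arrange that $d\,\mathbb E_*[F^2;|F|\le1/k]$ converges for each $k$. These limits decrease in $k$, and a slowly decreasing $\eta$ makes $d\,\mathbb E_*G^2$ converge to their infimum.

The preceding estimates, together with $|\sin F-G|\le\min(1,F^2)/\eta$, give

$$p:=\mathbb P_*(J\ne0)\le Cd^{-4/5},\qquad |\mathbb E_*G|\le C/(d\eta).$$

Pass to a further subsequence on which $d\,\mathbb E_*G_k^2\to x_k^2$ for every level $k$. Put $\tau_k^2=\sum_{l\ge k}x_l^2$. Then $\tau_0^2\le C\gamma$, and $\tau_k=0$ for $k\ge L$.

Apply Lemma 4.1 to $G$. Writing $W_{\ge k}=\sum_{l\ge k}W_l$, and similarly for $O$, we get

$$S=N+W_{\ge0}+O_{\ge1}+o_{\mathbb P}(1),\qquad N=d\theta\,\mathbb E_*G+\sum_{j\sim o}J(j).\tag{14}$$

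By orthogonality, $W_{\ge k}$ and $O_{\ge k}$ have norm at most $C\tau_k+o(1)$.

**Step 2: the noise is Gaussian and independent of the jumps.** Put $\omega=e^{itJ}$, $\omega_k=\mathbb E[\omega\mid\mathcal B_k]$ and $\omega_{-1}=\mathbb E_*\omega$. We show that for $0\le k<L$,

$$\mathbb E\Big[e^{isW_k}\prod_{j\sim o}\omega_k(j)\,\Big|\,\mathcal B_k\Big]=e^{-s^2\theta x_k^2/2}\prod_{j\sim o}\omega_{k-1}(j)+o(1)\tag{15}$$

in $L^1$, uniformly for bounded $s,t$.

Let $\xi_j$ be the summands of $W_k$, so $|\xi_j|\le4\eta$. By conditional independence, the left side is $\prod_j\mathbb E[e^{is\xi_j}\omega_k(j)\mid\mathcal B_k]$. All factors have modulus at most one, so errors in individual factors add. We make three replacements.

(i) *Split each expectation into a product.* Separate $\omega-1$ according to whether $|J|\le\delta$. The expected absolute conditional covariances of $e^{is\xi_j}$ and $\omega_k(j)$ sum to at most

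$$C|st|\sqrt{d\,\mathbb E_*[J^2;|J|\le\delta]}+C|s|\eta\,d\,\mathbb P_*(|J|>\delta).$$

The first term comes from Cauchy–Schwarz, and the second from $|\xi_j|\le4\eta$. The second is at most $C|s|\eta/\delta^2$. Let $d\to\infty$ and then $\delta\to0$. By (13), the sum vanishes.

(ii) *Replace $\mathbb E[\omega_k(j)\mid\mathcal B_k]$ by $\omega_{k-1}(j)$.* For $k=0$ they are equal. For $k\ge1$, equation (3) bounds the total error by $C\,\mathbb E_*\sum_i|\partial_i\omega_k|$.

Let $\phi_i$ be the conjugate phase of $\partial_i\omega_k$, taken to be zero when that effect vanishes. Put $T=\sum_i(\phi_i-\mathbb E[\phi_i\mid\mathcal B_{k-1}])$. Its terms are bounded, and they are independent and centered given $\mathcal B_{k-1}$. So $\mathbb E_*|T|^4\le Cd^2$. Hölder's inequality gives

$$\mathbb E_*\sum_i|\partial_i\omega_k|=\mathbb E_*[(\omega-1)T]\le Cp^{3/4}\sqrt d\le Cd^{-1/10}.$$

(iii) *Replace $\prod_j\mathbb E[e^{is\xi_j}\mid\mathcal B_k]$ by $e^{-s^2\theta x_k^2/2}$.* Since $|\xi_j|\le4\eta\to0$, Taylor expansion reduces this to showing that $\sum_j\mathbb E[\xi_j^2\mid\mathcal B_k]\to\theta x_k^2$ in $L^1$.

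By Lemma 4.1(b), $\mathcal A(G_k^2)$ is within $C\sqrt d\,\|G_k^2\|\le C\eta$ of $d\theta\,\mathbb E_*G_k^2$ in $L^2$. Its self-loop term is at most $4\eta^2$. The squared conditional means of the $G_k(j)$ have vanishing sum, by (4) for $k\ge1$ and by $d(\mathbb E_*G)^2\to0$ for $k=0$. This proves (15).

Iterating (15) inward from level $L-1$ gives

$$\mathbb E\big[e^{isW_{\ge k}+it\sum_jJ(j)}\mid\mathcal B_k\big]=e^{-s^2\theta\tau_k^2/2}\prod_j\omega_{k-1}(j)+o(1).\tag{16}$$

Take $k=0$ and $s=t$. Because $G$ and $J$ have disjoint supports,

$$\Psi(t)=-itd\,\mathbb E_*G+t^2\tau_0^2/2+d(1-\mathbb E_*\omega)+o(1).$$

Also $(\mathbb E_*\omega)^{d\theta}=e^{-d\theta(1-\mathbb E_*\omega)}+O(dp^2)$, and $dp^2\to0$. Hence, uniformly for bounded $t$,

$$\mathbb E\,e^{it(N+W_{\ge0})}=e^{-\theta\Psi(t)}+o(1).\tag{17}$$

**Step 3: accuracy forces small noise.** Let $V_k=N+\sum_{l<k}W_l+\sum_{l\le k+1}O_l$. Then

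$$S=V_k+W_{\ge k}+O_{\ge k+2}+o_{\mathbb P}(1).$$

We do not know that $V_k$ is tight. We therefore use the test function

$$e^{-|x|}=\int e^{itx}\frac{dt}{\pi(1+t^2)}.\tag{18}$$

By (12), (17) and (18), $\mathbb Ee^{-|N+W_{\ge0}|}\ge1-C\sqrt\gamma-o(1)$. Apart from $o_{\mathbb P}(1)$, both $V_k$ and $S$ differ from $N+W_{\ge0}$ by at most $C\sqrt\gamma+o(1)$ in $L^2$. We now fix $\gamma\le1/(2\max\theta)$ small enough that, for large $d$,

$$\mathbb Ee^{-|V_k|}\ge\tfrac12,\qquad \mathbb Ee^{-|S|}\ge\tfrac12.$$

This choice does not depend on $L$.

The variable $V_k-\sum_jJ(j)$ is $\mathcal B_k$-measurable. Compare (16) with its value at $s=0$, and integrate using (18). This yields

$$\mathbb E[e^{-|V_k|}e^{isW_{\ge k}}]=e^{-s^2\theta\tau_k^2/2}\,\mathbb Ee^{-|V_k|}+o(1).$$

So $W_{\ge k}$ converges in law to $\mathcal N(0,\theta\tau_k^2)$, both under the original law and under the law reweighted by $e^{-|V_k|}$.

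Suppose $\tau_k>0$, and let $\bar\Phi$ be the standard normal upper tail. Using $e^{-|x|}\le\mathbf 1\{x\le1\}+e^{-1}$ and $\theta\ge1$, we obtain

$$\liminf\mathbb P(V_k\le1,\ W_{\ge k}\le-3)\ge(\tfrac12-e^{-1})\,\bar\Phi(3/\tau_k)\ge ce^{-9/\tau_k^2}.$$

On this event, $S\le-1+o_{\mathbb P}(1)$ unless $O_{\ge k+2}>1$. Chebyshev's inequality gives

$$ce^{-9/\tau_k^2}\le\varepsilon+C\tau_{k+2}^2.\tag{19}$$

Put $t_k=1/(\varepsilon+\tau_k^2)$. If $\tau_k^2\ge\varepsilon$, then (19) gives $t_{k+2}\le Ce^{18t_k}$. Otherwise $t_{k+2}\le1/\varepsilon\le2t_k$, so the same inequality holds.

For a large constant $y_*$, the numbers $y_k=\max(y_*,36t_k)$ therefore satisfy $y_{k+2}\le e^{y_k}$. Since $t_{2\lceil L/2\rceil}=1/\varepsilon$, it follows that $y_0\ge\operatorname{tow}(C_1)$. Once $\operatorname{tow}(C_1)>y_*$, we conclude that

$$\tau_0^2+\varepsilon\le36/\operatorname{tow}(C_1).\tag{20}$$

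**Step 4: small noise forces PA.** By (14) and (17), the characteristic function of $S$, given either root type, is within $C|t|\tau_0+o(1)$ of $e^{-\theta\Psi(t)}$.

Let $\ell_\alpha=\mathbb E[e^{-|S|}\mid\alpha]$, and define $\ell_\beta$ likewise. Choose $|t|\le1$ with $|\Psi(t)|=\gamma$. Since $|1-e^{itx}|\le3(1-e^{-|x|})$,

$$\gamma/2\le|1-e^{-\theta_\alpha\Psi(t)}|\le3(1-\ell_\alpha)+C\tau_0+o(1).$$

For large $C_1$ and large $d$, this gives $\frac12\le\ell_\alpha\le1-\gamma/12$.

Compare the sum of $\theta_\beta$ independent copies of $S$ given $\alpha$ with the sum of $\theta_\alpha$ independent copies of $S$ given $\beta$. Their characteristic functions differ by at most $\min(2,C|t|\tau_0)+o(1)$. Except with probability $C\varepsilon$, all these copies are positive, and then $e^{-|x|}$ factors over each sum. By (18),

$$|\ell_\alpha^{\theta_\beta}-\ell_\beta^{\theta_\alpha}|\le C(\sqrt{\tau_0}+\varepsilon)+o(1).\tag{21}$$

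Apply $\psi(x)=\exp(-\sqrt{d\theta_\beta+1}\,x^+)$ to the score. We have $\mathbb E[\psi\mid\beta]\le\ell_\beta+\varepsilon$. Since $(d\theta_\beta+1)/(d\theta_\alpha+1)\le r$, Jensen's inequality gives $\mathbb E[\psi\mid\alpha]\ge\ell_\alpha^{\sqrt r}$.

Define
$$2c_1=\min\{\ell^{\sqrt r}-\ell^r:\tfrac12\le\ell\le1-\gamma/12\}>0.$$
By (20) and (21), a large constant $C_1$ ensures $\ell_\beta+\varepsilon\le\ell_\alpha^r+c_1$ for large $d$. Hence

$$c_1\le\mathbb E[\psi\mid\alpha]-\mathbb E[\psi\mid\beta]=\int_0^\infty\big[\mathbb P(\text{score}>t\mid\beta)-\mathbb P(\text{score}>t\mid\alpha)\big]\,|\psi'(t)|\,dt.$$

As $|\psi'|$ integrates to one, the claim follows. There are finitely many pairs of types, so the constants can be chosen uniformly over them. ∎

### A.6. Proof of Theorem 4.4(b)

*Proof.* We start from the construction in §A.3, and then use echoes to repair the nodes whose noise is large.

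**Noise fields.** A *message* $m_{w\to v}$ is a local function of the subtree at $w$ that points away from $v$. We require bounded fourth moments and mean zero given the type of $v$. We also require $\|m_{o\to v}-m(o)\|\to0$ for some field $m$. A *noise field* has the form

$$Z(v)=\mathsf B_{b(v)}\,(d\theta_v)^{-1/2}\sum_{w\sim v}m_{w\to v}$$

for fixed matrices $\mathsf B_b$. Given the type of $v$, the summands are i.i.d., and their law depends only on the group of $v$.

The field $Z$ in (11) has this form. Indeed, $\sqrt\theta\,Y_i$ is $(1+\Lambda^{(m-i)}_b)^{-1}(d\theta)^{-1/2}$ times the sum over neighbors of the path sums $X_i$ that avoid the root. We stack these path sums into one message.

Every message below is built from type functions by normalized sums of independent centered terms, Lipschitz maps and centering. These operations preserve bounded fourth moments. By induction and the central limit theorem, every finite family of messages converges jointly in law, together with its second moments.

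Consequently, given the root type, any finite family of our noise fields converges to a centered Gaussian vector. *Its law depends only on the root's group.*

**One echo.** Let $Z$ be a noise field computable at depth $\ell$. For each group $b$, let $\varphi_b$ be an even map with bounded first and second derivatives. Put $\kappa_b=\sum_\beta M_{\alpha\beta}/\theta_\beta$ for $\alpha$ in $b$, and define

$$u(v)=\frac{\varphi_b(Z(v))}{\kappa_b\sqrt{\theta_v}}-\lambda_b,\qquad b=b(v).$$

Define $u_{v\to w}$ by the same formula, with $m_{w\to v}$ deleted from $Z(v)$. Choose $\lambda_b$ so that $u_{v\to w}$ is centered when the type of $v$ is drawn from $b$ with weights $\pi_\alpha\theta_\alpha$. The vectors $\lambda_b$ converge as $d\to\infty$.

Put

$$T(v)=\frac1{\theta_v\sqrt d}\sum_{w\sim v}u_{w\to v},\qquad Z'(v)=\frac1{\sqrt{d\theta_v}}\sum_{w\sim v}T_{w\to v},$$

where $T_{w\to v}$ is $T(w)$ with the term from $v$ deleted. Then $Z'$ is a noise field, and

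$$\|Z'\|\le C\|\varphi(Z)\|+o(1).\tag{22}$$

We claim that

$$Qu\approx\theta T,\qquad QT\approx\sqrt\theta\,\big(Z'+\varphi(Z)\big)-\theta\kappa\lambda.\tag{23}$$

For the first identity, Taylor's theorem gives

$$u(v)-u_{v\to o}=d^{-1/2}\mathsf J_v\,m_{o\to v}+O(|m_{o\to v}|^2/d).$$

Here $\mathsf J_v=(\kappa_b\theta_v)^{-1}\nabla\varphi_b(Z_{v\to o})\mathsf B_b$, where $b=b(v)$ and $Z_{v\to o}$ omits the message from $o$. Given the root type, these matrices are bounded and i.i.d. Their mean tends to zero, because $\nabla\varphi_b$ is odd and $Z_{v\to o}$ is asymptotically a centered Gaussian. Thus $d^{-1}\sum_v\mathsf J_v\to0$ in $L^4$, and

$$Qu-\theta T\approx\Big(d^{-1}\sum_v\mathsf J_v\Big)m(o)\approx0.$$

For the second identity, we have exactly

$$QT=d^{-1/2}T(o)+\sqrt\theta\,Z'+d^{-1}\sum_{v\sim o}\theta_v^{-1}u_{o\to v}.$$

The last sum is $\approx\theta\kappa u(o)$, because $\|u_{o\to v}-u(o)\|=O(d^{-1/2})$ and $d^{-1}\sum_v\theta_v^{-1}\to\theta\kappa$ in $L^4$. This proves (23).

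Hence $T$ is computable at depth $\ell+1$, and $Z'$ at depth $\ell+2$. Choose a type function $z$ with $Kz=\theta\kappa\lim\lambda$. Then $G=T+z/\sqrt d$ is computable at depth $\ell+1$, and

$$QG\approx\sqrt\theta\,(\varphi(Z)+Z').\tag{24}$$

**Iteration.** Let $\mu_1,\dots,\mu_B$ be unit vectors with pairwise inner products $-1/(B-1)$. Apply (11) to $g_\alpha=\mu_{b(\alpha)}$, with a constant $m$ to be chosen, and call the resulting noise $Z_1$.

Put $A=4B$ and $\delta_j=2^{-j}/A$. Let $\rho$ be a smooth function with values in $[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Define $\chi_j(z)=|z|\,\rho(|z|/\delta_j)$, so that $|z|\le\delta_j+\chi_j(z)$.

For $j<k$, obtain $Z_{j+1}$ from $Z_j$ by one echo with $\varphi_b=A\chi_j\mu_b$. Adding (11) and the identities (24), we obtain a field $G$, computable at depth $2m+2k-3$, such that $QG\approx\sqrt\theta H$, where

$$H=\Big(1+A\sum_{j<k}\chi_j(Z_j)\Big)\mu_b+\sum_{j\le k}Z_j.$$

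Suppose $|Z_k|\le\delta_k$. Then $|\sum_jZ_j|\le1/A+\sum_{j<k}\chi_j(Z_j)$. So $H=t(\mu_b+e)$ with $t\ge1$ and $|e|\le1/A$. Since $2/A+1/A^2<1/B$, any two such vectors have an inner product of strictly the correct sign.

Let $\sigma_j^2=\max_\alpha\lim_d\mathbb E[|Z_j|^2\mid\alpha]$ and $r_j=\delta_j/\sigma_j\in(0,\infty]$. A centered Gaussian vector $Z$ with $\mathbb E|Z|^2\le\sigma^2$ satisfies $\mathbb Ee^{|Z|^2/(4\sigma^2)}\le2$. Since $\chi_j$ vanishes for $|z|\le\delta_j/2$, equation (22) gives

$$\sigma_{j+1}\le C\sigma_je^{-r_j^2/64}.$$

Thus $r_{j+1}\ge e^{r_j}$ whenever $r_j\ge r_*$, for a constant $r_*\ge10$.

By (10) and §C, $\sigma_1^2\le C/m$. Fix $m$ so that $r_1\ge r_*$. Then $r_k\ge\max(10,\operatorname{tow}(k))$. For any two groups, the limiting probability that the score is zero or has the wrong sign is at most

$$4e^{-r_k^2/4}\le\frac1{2\operatorname{tow}(k)}.$$

The limiting law of $H$ depends only on the group. So for every query, all types in a group have the same limiting score distribution.

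**Ties and approximation.** To deduce that the gaps vanish, we need the limiting score distributions to have no atoms.

Choose a type function $y$ with $\sum_{\alpha\in b}\pi_\alpha\theta_\alpha y_\alpha=0$ for every group $b$, and not identically zero on any group that has two or more types. Let $Z^*=(d\theta)^{-1/2}\sum_{w\sim o}y(w)$. This is a noise field with $Qy\approx\sqrt\theta Z^*$. On those groups its limit is nondegenerate, because $\mathsf M_{bb}>0$. Append $\nu Z^*$ to $H$ as an additional coordinate, where $\nu>0$.

In the limit, fix a query with $Z_q^*\ne0$. The score is $H_q^\top H_i+\nu^2Z^*_qZ_i^*$. Level sets of this score for two different values of $\nu$ intersect in a null set, since together they determine $Z_i^*$. So only countably many $\nu$ produce an atom.

By Fubini's theorem, almost every $\nu$ gives an atomless score for almost every query. Choose such a $\nu$ small enough that the limiting probability of a zero or wrongly signed score remains below $1/\operatorname{tow}(k)$.

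Now take any sequence of encoders with $d\to\infty$ and $\|h-(H,\nu Z^*)\|\to0$. Couple the query representations so that they converge almost surely. The conditional score laws then converge weakly to atomless laws, so their distribution functions converge uniformly. By dominated convergence, all gaps tend to zero. By the portmanteau theorem, $\limsup\operatorname{err}<1/\operatorname{tow}(k)$.

It follows that some fixed approximation accuracy gives the required bounds for all large $d$. Lemma A.1 supplies this accuracy at every depth $L\ge2m+2k-1$. ∎

The final statement of Theorem 4.4 follows from the two parts. Part (a) forces $\lceil L/2\rceil+C_0\ge\log^*(1/\varepsilon)$, and part (b) applies with $k=\max(1,\log^*(1/\varepsilon))$.

## B. From the Tree to Finite Graphs

Fix $d$ and $L$. There are finitely many marked balls of radius $L$, so their empirical law converges in total variation, in probability. Every encoder is a function of this ball.

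The quantities $\operatorname{miss}$, $\operatorname{err}$ and $\operatorname{gap}$ change by at most a constant times the total variation distance, uniformly over all such functions. So Theorem 4.4 holds on the finite graph with probability tending to one, simultaneously for all encoders, after an adjustment of constants.

For Theorem 4.2(a), each ball of positive limiting probability has empirical frequency $1+o(1)$ times that probability. By Cauchy–Schwarz, the remaining $o(n)$ nodes shift the type means by $o(1)\|h\|$. Including them cannot decrease the sum of squared deviations from those means. Hence Theorem 4.2(a) and Corollary 4.3 hold simultaneously for all encoders, with $o(1)$ added to $C_Ld^{-1/2}$.

The constructed GCNs do not depend on $n$ and take finitely many values, so their empirical moments converge.

## C. Growth of the Effective Depth

The map $\Phi(x)=\mathsf H\big(1/\mathsf H(1/x)\big)$ on positive vectors is monotone and homogeneous of degree one, and $\Lambda^{(m+1)}=\Phi(1+\Lambda^{(m)})$.

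If all $\bar\theta_b$ are equal, then $\Phi(\mathbf 1)=\mathbf 1$, so $\Lambda^{(m)}=m\mathbf 1$.

In the bipartite case, $\Phi(x)_1=(\bar\theta_1/\bar\theta_2)x_1=(\pi_2/\pi_1)x_1$. This gives the geometric sum in §4.1.

Finally, suppose every $\mathsf M_{bb}$ is positive. The matrix $\pi_a\mathsf H_{ab}$ is symmetric and nonnegative, with positive diagonal. Hence

$$\tfrac12\sum_{a,b}\pi_a\mathsf H_{ab}p_ap_b-\sum_a\pi_a\log p_a$$

attains its minimum at a positive vector $p$, where $\mathsf Hp=1/p$. Thus $x=1/p$ satisfies $\Phi(x)=x$. Choose $c,C$ with $cx\le\mathbf 1\le Cx$. Induction gives $cmx\le\Lambda^{(m)}\le Cmx$.
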